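# A Short Convergence Proof for SMO-type Decomposition Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Minimal Optimization (SMO) trains a support vector machine by updating two variables at a time. Chen, Fan, and Lin proved that, for any symmetric kernel matrix and a broad class of working set selections, all limit points of the iterates are stationary. Their proof, like the shorter one later found for convex problems, bounds the number of consecutive steps that can hit the boundary. This article proves the full theorem without counting, by examining how a single iteration changes the sum of all violations. The same argument gives: 1) convergence of the maximal violation to zero, even for indefinite kernels, and 2) an explicit bound on the number of iterations.

## I. Introduction

Training a support vector machine (SVM) on $l$ instances with labels $y_t\in\{1,-1\}$ leads to the problem

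$$
\begin{aligned}
\min_{\boldsymbol\alpha}\quad & f(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\mathbf e^T\boldsymbol\alpha\\
\text{subject to}\quad & 0\le\alpha_t\le C,\quad t=1,\dots,l,\\
&\mathbf y^T\boldsymbol\alpha=0,
\end{aligned}\tag{1}
$$

where $\mathbf e=[1,\dots,1]^T$ and $0<C<\infty$. We assume only that $Q$ is symmetric. It need not be positive semi-definite (PSD), so (1) may be non-convex.

SMO-type methods [10] repeatedly choose a working set of two indices and optimize over the two corresponding variables. Their analysis has one main difficulty. A step may be *clipped* by a bound, and it can then be arbitrarily short even though the iterate is far from satisfying the optimality condition.

For the maximal violating pair selection [5], asymptotic convergence is due to Lin [6], [7]. Finite termination under a fixed tolerance is studied in [4], [12]. Chen, Fan, and Lin [1, Theorem 3] proved asymptotic convergence for all symmetric $Q$ and a general selection rule. López and Dorronsoro [9] later gave a simpler proof for PSD $Q$ and two particular rules.

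We prove the theorem of [1] in its full generality, using no earlier convergence result or lemma. Section II describes the method. Section III gives the proof and compares it with earlier ones. Section IV draws consequences for the stopping condition, Section V treats other SVM formulations, and Section VI concludes.

## II. Working Set Selection and the SMO-type Method

This section restates the setting of [1] in a notation that avoids separate cases for the labels.

### A. Violating Pairs

Let
$$z_t\equiv y_t\alpha_t\qquad\text{and}\qquad g_t\equiv-y_t\nabla f(\boldsymbol\alpha)_t .$$
The constraints of (1) say that $\sum_t z_t=0$ and that each $z_t$ lies in an interval $[L_t,U_t]$ of length $C$, namely $[0,C]$ or $[-C,0]$. Define
$$I_{\rm up}\equiv\{t\mid z_t<U_t\}\qquad\text{and}\qquad I_{\rm low}\equiv\{t\mid z_t>L_t\}.$$
A feasible point is *stationary* if it satisfies the Karush-Kuhn-Tucker condition: for some $b$, we have $g_t\le b$ on $I_{\rm up}$ and $g_t\ge b$ on $I_{\rm low}$. Such a $b$ exists exactly when there is no pair of the following kind.

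**Definition 1 (Violating pair [5])** *A pair $(s,t)$ is violating if $s\in I_{\rm up}$, $t\in I_{\rm low}$, and $g_s>g_t$. Its violation is $g_s-g_t$.*

A superscript $k$ denotes evaluation at the iterate $\boldsymbol\alpha^k$. If $\boldsymbol\alpha^k$ is not stationary, its *maximal violation* is
$$\Delta_k\equiv m_k-M_k>0,\qquad\text{where}\quad m_k\equiv\max_{s\in I^k_{\rm up}}g^k_s,\quad M_k\equiv\min_{t\in I^k_{\rm low}}g^k_t .$$

### B. The Method

Fix $\tau>0$ and a function $h$ that is strictly increasing on $[0,\infty)$, with $h(0)=0$ and $h(x)\le x$.

**Algorithm 1 (Algorithm 2 of [1] with its selection WSS 3)**

Start from a feasible $\boldsymbol\alpha^1$. For $k=1,2,\dots$:

1) Stop if $\boldsymbol\alpha^k$ is stationary.

2) Choose any $i\in I^k_{\rm up}$ and $j\in I^k_{\rm low}$ with
$$v_k\equiv g^k_i-g^k_j\ \ge\ h(\Delta_k)>0.\tag{2}$$

3) Let $a_k\equiv Q_{ii}+Q_{jj}-2y_iy_jQ_{ij}$. Put $\hat a_k\equiv a_k$ if $a_k>0$, and $\hat a_k\equiv\tau$ otherwise. Let $\boldsymbol\alpha^{k+1}$ minimize
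$$f(\boldsymbol\alpha)+\frac{\hat a_k-a_k}{4}\,\|\boldsymbol\alpha-\boldsymbol\alpha^k\|^2\tag{3}$$
over the feasible points that agree with $\boldsymbol\alpha^k$ outside $\{i,j\}$.

The choice $h(x)=x$ gives the maximal violating pair. The choice $h(x)=\sigma x$ with $0<\sigma\le1$ is WSS 2 of [1], which includes the second-order rule of [2].

## III. Asymptotic Convergence

A finite run ends at a stationary point, so all limits below concern an infinite run.

### A. The Step Length

We begin with the usual calculation of the SMO step (cf. [1, Section III-A]). The points allowed in Step 3 have $z_i=z_i^k+d$ and $z_j=z_j^k-d$ for a scalar $d$. At such a point, (3) equals $f(\boldsymbol\alpha^k)-v_kd+\frac12\hat a_kd^2$. The step taken is therefore
$$d_k=\min\Big(\frac{v_k}{\hat a_k},\ U_i-z^k_i,\ z^k_j-L_j\Big)>0.\tag{4}$$
The term added to $f$ in (3) is nonnegative and $\hat a_kd_k\le v_k$, so
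$$f(\boldsymbol\alpha^k)-f(\boldsymbol\alpha^{k+1})\ \ge\ v_kd_k-\tfrac12\hat a_kd_k^2\ \ge\ \tfrac12v_kd_k\ \ge\ \tfrac12\hat a_kd_k^2 .\tag{5}$$
The numbers $\hat a_k$ take finitely many values, all positive. Call the largest $A$. Since $f$ is bounded on the compact feasible region, summing (5) shows that $\sum_kd_k^2<\infty$. Hence
$$d_k\to0.\tag{6}$$

### B. Proof of Convergence

Write $[x]_+\equiv\max(x,0)$, and define
$$V_k\equiv\sum_{s\in I^{k}_{\rm up}}\ \sum_{t\in I^{k}_{\rm low}}[g^k_s-g^k_t]_+\qquad\text{and}\qquad W_k\equiv\sum_{s\in I^{k+1}_{\rm up}}\ \sum_{t\in I^{k+1}_{\rm low}}[g^k_s-g^k_t]_+ .$$
We call $V_k$ the *total violation*. The sum $W_k$ is its value after the index sets have been updated but before the gradient has. With $q\equiv\max_{s,t}|Q_{st}|$, iteration $k$ changes each $g_t$ by at most $2qd_k$. Thus
$$|V_{k+1}-W_k|\le4ql^2d_k.\tag{7}$$

The key fact is that a short clipped step, which does little for $f$, removes at least $v_k$ from this sum.

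**Lemma 1** *At every iteration:*

1) $W_k\le l^2\Delta_k$.
2) *If $d_k<\min(v_k/\hat a_k,\,C)$, then $W_k\le V_k-v_k$.*

*Proof:* The step raises $z_i$ and lowers $z_j$. So only $j$ can enter $I_{\rm up}$, and only $i$ can enter $I_{\rm low}$. Since $M_k\le g^k_j<g^k_i\le m_k$, every term of $W_k$ has $g^k_s\le m_k$ and $g^k_t\ge M_k$. This proves 1).

Under the hypothesis of 2), formula (4) gives $z^{k+1}_i=U_i$ or $z^{k+1}_j=L_j$. In the first case $i$ leaves $I_{\rm up}$. Moreover, $z_i^k=U_i-d_k>L_i$, so $i$ was already in $I_{\rm low}$, and that set gains nothing. Dropping the terms with $s=i$ and allowing new terms with $s=j$, we get
$$V_k-W_k\ \ge\ \sum_{t\in I^k_{\rm low}}\Big([g^k_i-g^k_t]_+-[g^k_j-g^k_t]_+\Big)\ \ge\ v_k,\tag{8}$$
because every summand is nonnegative and the one with $t=j$ equals $v_k$.

In the second case, symmetrically, $j$ leaves $I_{\rm low}$ and $I_{\rm up}$ gains nothing. The summand with $s=i$ then gives
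$$V_k-W_k\ \ge\ \sum_{s\in I^k_{\rm up}}\Big([g^k_s-g^k_j]_+-[g^k_s-g^k_i]_+\Big)\ \ge\ v_k.\qquad\blacksquare$$

**Theorem 1** *Let $Q$ be symmetric, and suppose Algorithm 1 generates an infinite sequence $\{\boldsymbol\alpha^k\}$. Then $V_k\to0$, and every limit point of $\{\boldsymbol\alpha^k\}$ is stationary for* (1).

*Proof:* The gradient is bounded on the feasible region, so $\bar V\equiv\limsup_kV_k$ is finite. By (6) and (7), there is an infinite set $\mathcal K$ along which $W_k\to\bar V$.

Suppose $\bar V>0$. For large $k\in\mathcal K$, part 1) of Lemma 1 gives $\Delta_k\ge\bar V/(2l^2)$, so by (2),
$$v_k\ge\eta\equiv h\big(\bar V/(2l^2)\big)>0 .$$
By (6), eventually $d_k<\min(\eta/A,\,C)$. Part 2) then gives $V_k\ge W_k+\eta$ for all large $k\in\mathcal K$. Hence $\bar V\ge\bar V+\eta$, a contradiction. Thus $V_k\to0$.

Finally, suppose a subsequence converges to a point with a violating pair $(s,t)$. The strict inequalities $z_s<U_s$ and $z_t>L_t$ hold near that point. So along the subsequence we eventually have $V_k\ge g^k_s-g^k_t$, and the right side has a positive limit. This contradicts $V_k\to0$. ∎

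The second assertion of Theorem 1 is Theorem 3 of [1], so the proof of that result is now complete.

We next explain how the proof relates to earlier ones. The argument of [1] fixes a non-stationary limit point and follows $l(l-1)$ consecutive iterations near it. It needs a lemma on shifted subsequences and seven conditions, (27)–(33) there, that hold throughout this window. It then sorts the limiting gradient, rules out ties in the selected pair, and shows that a sum of ranks decreases too many times.

The simplest earlier proof we know is that of [9]; see also its adaptation in [13, Section 3.3]. It first bounds the number of consecutive clipped steps. A subsequence of unclipped steps then yields one stationary limit point, and convexity transfers optimality to the others. That last step is unavailable for indefinite $Q$, so reaching the theorem of [1] by this route takes a further argument on top of the combinatorial bound.

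The proof above looks at one iteration only. It needs no window, no ordering of the indices, no bound on runs of clipped steps, and no convexity.

Several of its ingredients come from this earlier work. The estimate (5) is standard. The observation that a clipped step trades an index of $I_{\rm up}$ or $I_{\rm low}$ for a less violating one underlies (40)–(41) of [1], which build on the counting in [6], [7]. The persistence of a violating pair near a limit point is used in [1], [3], [9]. What is new, to our knowledge, is measuring this trade by the total violation. Unlike a sum of ranks, $V_k$ needs no reference point and vanishes exactly at stationary points. This is why one iteration suffices.

## IV. Stopping Condition and Number of Iterations

Implementations usually stop once $\Delta_k\le\epsilon$. Theorem 5 of [1] justifies this test for PSD $Q$ by showing that $\Delta_k\to0$, using a second counting argument and properties of the optimal set. Since $0<\Delta_k\le V_k$, Theorem 1 gives this at once, without the PSD assumption.

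**Corollary 1** *For any symmetric $Q$, every infinite run of Algorithm 1 satisfies $\Delta_k\to0$.*

Lemma 1 also yields an explicit bound. Let $f^*$ be the minimum value of (1).

**Theorem 2** *Let $Q$ be symmetric, let $h(x)=\sigma x$ with $0<\sigma\le1$, and put $c\equiv l^2(4q+A/\sigma)$. If $\Delta_k>\epsilon>0$ for $k=1,\dots,n$, then*
$$n\le\frac{V_1}{\sigma\epsilon}+\frac{2c\,(f(\boldsymbol\alpha^1)-f^*)}{\sigma^2\epsilon^2}.$$

*Proof:* We claim that every iteration satisfies
$$W_k\le V_k-v_k+l^2Ad_k/\sigma.\tag{9}$$
By (4), one of three cases holds.

1) If $d_k<\min(v_k/\hat a_k,C)$, then (9) follows from Lemma 1.

2) If $d_k=v_k/\hat a_k$, then $W_k\le l^2\Delta_k\le l^2v_k/\sigma\le l^2Ad_k/\sigma$. Since $V_k\ge v_k$, (9) follows.

3) If $d_k=C$, both variables move from one bound to the other. So $j$ replaces $i$ in $I_{\rm up}$, and $i$ replaces $j$ in $I_{\rm low}$. The first replacement lowers the sum by at least $v_k$, as in (8). The second cannot raise it, because $g_i^k>g_j^k$.

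By (7) and (9), $v_k\le V_k-V_{k+1}+cd_k$. For $k\le n$ we have $v_k>\sigma\epsilon$, so (5) gives
$$\sigma\epsilon\le V_k-V_{k+1}+\frac{2c}{\sigma\epsilon}\big(f(\boldsymbol\alpha^k)-f(\boldsymbol\alpha^{k+1})\big).$$
Summing over $k=1,\dots,n$ finishes the proof. ∎

We always have $A\le\max(\tau,4q)$. For the usual start $\boldsymbol\alpha^1=\mathbf 0$, we also have $V_1\le l^2/2$ and $f(\boldsymbol\alpha^1)-f^*\le ql^2C^2/2+lC$. The bound, which counts clipped steps too, is thus polynomial in $l$, $C$, $q$, $\tau$, $1/\sigma$, and $1/\epsilon$. For convex problems, convergence rates were obtained earlier by List and Simon [8]. The obstacle that clipped steps pose to such rates is discussed in [11, Section 3.1].

## V. Extensions

### A. General Bounds and Linear Terms

Problem (104) of [1] covers support vector regression and one-class SVM. It allows any linear term in $f$, any right-hand side in the equality constraint, and a separate bounded interval of positive length for each variable. Section III uses neither the linear term nor the right-hand side. It uses $C$ only to know that a step with $d_k<C$ cannot cross a whole interval. Replacing $C$ by $\min_t(U_t-L_t)$ therefore proves Theorem 1 and Corollary 1 for this problem.

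### B. $\nu$-SVM

The dual of $\nu$-SVM has the additional constraint $\mathbf e^T\boldsymbol\alpha=\nu$, so the sum of the $z_t$ is fixed within each class. There is one multiplier per class, and a point is stationary exactly when it has no violating pair with $y_s=y_t$. The rule WSS 4 of [1] selects such a pair subject to (2), where $\Delta_k$ is now the largest violation among these pairs.

Restrict the sums $V_k$ and $W_k$ to pairs with $y_s=y_t$. The proof of Lemma 1 applies within the class containing $i$ and $j$. The other class contributes the same terms to $V_k$ and $W_k$, each at most $\Delta_k$. Hence Lemma 1 still holds, and Theorem 1 and Corollary 1 follow as before. In particular, this proves Theorem 9 of [1].

## VI. Discussion and Conclusions

The convergence of SMO-type methods rests on two measures of progress. The decrease of $f$ forces the steps to become short. A short step on a strongly violating pair must be clipped, and it then reduces the total violation.

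Section VII-B of [1] asks which conditions on the selection are necessary for convergence. If convergence means $\Delta_k\to0$, and $h$ may depend on the run, then (2) is itself necessary. Indeed, take an infinite run that uses violating pairs and has $\Delta_k\to0$. Set $h(0)\equiv0$ and
$$h(x)\equiv\frac{x}{1+x}\,\min\big(\{1\}\cup\{v_k\mid\Delta_k\ge x\}\big),\qquad x>0.$$
The minimum is over a finite set of positive numbers and is nondecreasing in $x$. So $h$ is strictly increasing, $h(x)\le x$, and $h(\Delta_k)\le v_k$ for all $k$. In this sense, Corollary 1 covers exactly those runs on violating pairs whose maximal violation tends to zero.
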